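# Counting the Gates Needed to Memorize Any Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow network can memorize $m$ examples in dimension $d$ with about $m/d$ neurons, provided that the examples are random or in general position. Structured data often violates both assumptions. We ask how many Gated Linear Units (GaLUs) are needed to memorize an arbitrary sample, when the gates may depend on the inputs but not on the labels. Let $\rho$ be the smallest number of linearly independent sets into which the sample can be partitioned. Counting parameters shows that $\rho$ neurons are necessary. We prove that $\rho+O(\rho^{3/4}\log d)$ neurons suffice for every sample with no two parallel examples. Hence the optimal width is $(1+o(1))\rho$ as soon as $m\gg d\log^4 d$. We also prove that $30\rho$ neurons always suffice. Finally, we deduce that a ReLU network needs between $\rho$ and $(2+o(1))\rho$ neurons in the same regime, and that the constant $2$ cannot be improved.

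## 1 Introduction

Memorization is a basic test of how well a network uses its parameters, and for well-spread data it is by now well understood. Baum [2] showed that about $m/d$ threshold neurons fit any binary labels on points in general position. Bubeck et al. [3] showed that $4\lceil m/d\rceil$ ReLU neurons fit any real labels on such points. Without general position, the standard guarantee is one neuron per example [3].

This leaves a wide gap. Take for example a table indexed by users and items, where each input is the concatenation of two one-hot vectors. These inputs satisfy many short linear relations, and a single hyperplane contains almost all of them.

Fiat, Malach and Shalev-Shwartz [1] introduced GaLU networks, in which each neuron has a fixed gate and a separate, trained linear part. Memorization then becomes a question about the rank of one matrix. They prove that $8\|X\|^2\lambda(X)^{-1}\log(m/\delta)$ random gates suffice with probability $1-\delta$, where $\lambda(X)$ is the least eigenvalue of a kernel matrix. Montanari and Zhong [4] give a finer analysis for random inputs. The bound of [1] applies to structured data too, but it cannot be the true width: a change of coordinates can make it arbitrarily large without changing what a GaLU network can represent. Which property of the sample, then, determines the number of gates?

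The closest earlier work on this question comes from algebraic geometry. Cueto, Morton and Sturmfels [5] study essentially the same matrix for the Boolean cube, using error-correcting codes. Laface, Massarenti and Rischter [6] observe that a hyperplane can always cut a simplex off a finite point set, and they repeat this until the remaining points lie in a hyperplane. Their observation is one of our starting points. For the table above, however, the procedure may stop almost immediately.

In this work we show that the width is determined, up to lower-order terms, by the most crowded subspace. If a subspace of dimension $r$ contains $n$ examples, then $n/r$ gates are needed. We prove that asymptotically there is no other obstruction.

We stress that our gates are constructed from the inputs, whereas those of [1] are random. Our results concern exact memorization, and give no bound on the size of the weights.

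## 2 GaLU Networks and the Density of a Sample

A GaLU network with gates $u_1,\dots,u_k$ and weights $w_1,\dots,w_k$ computes
$$\mathcal N(x)=\sum_{j=1}^k \mathbf 1[u_j^\top x\ge 0]\,w_j^\top x .$$
Fix nonzero examples $x_1,\dots,x_m\in\mathbb R^d$, the rows of $X$. Our only assumption is that **no two examples are parallel**. Networks with biases are covered by replacing $x$ with $(x,1)$, and the assumption then says that the examples are distinct.

Let $\bar X\in\mathbb R^{m\times kd}$ be the matrix whose $i$-th row is $(\mathbf 1[u_j^\top x_i\ge0]\,x_i)_{j\le k}$. The weights can fit every label vector exactly when $\operatorname{rank}\bar X=m$. Let $k^*(X)$ be the smallest $k$ for which some choice of gates achieves this.

For $S\subseteq[m]$, let $R(S)$ be the dimension of the span of the examples in $S$. We denote
$$\rho=\max_{S\ne\emptyset}\left\lceil \frac{|S|}{R(S)}\right\rceil,\qquad L=\lfloor\log_2 d\rfloor+1 .$$
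The rows of $\bar X$ indexed by $S$ have rank at most $kR(S)$, so $k^*(X)\ge\rho\ge m/d$.

We use two classical theorems of Edmonds and Nash-Williams [7, Chapters 41–42].

- **Matroid union.** In a matroid with rank function $r$, a set is a union of $k$ independent sets if and only if all its subsets satisfy $|A|\le k\,r(A)$. These unions are the independent sets of a matroid, in which $S$ has rank $\min_{A\subseteq S}(|S\setminus A|+k\,r(A))$.
- **Matroid intersection.** Two matroids on a set $D$ have a common independent set of size $\min_{A\subseteq D}(r_1(D\setminus A)+r_2(A))$.

So $\rho$ is the least number of linearly independent sets that cover the sample. For a set of user–item pairs, it is the arboricity of the corresponding bipartite graph.

The following form of a result of Barthe [8] and Forster [9] relates $\rho$ to the bound of [1].

**Lemma 1.** *Suppose that the vectors $\phi_1,\dots,\phi_n$ split into $q$ independent sets, and let $\theta>q$. Then for some invertible $T$, the unit vectors $y_i=T\phi_i/\|T\phi_i\|$ satisfy $\sum_i y_iy_i^\top\preceq\theta I$.*

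For unit-norm examples, taking a trace gives $|S|\le R(S)\|X\|^2$. Thus, up to rounding, $\rho$ is the infimum of $\|X\|^2$ over all changes of coordinates followed by normalization of the rows.

## 3 Theoretical Results for Arbitrary Samples

### 3.1 Memorization

Our main result shows that the counting bound has the correct leading constant.

**Theorem 1.** *For every sample and every integer $s\ge16$,*
$$k^*(X)\le\Big(1+\frac{20}{s}\Big)\rho+34\,s^3L^4 .$$

When $\rho$ is small, the additive term dominates. A different argument gives a bound with no dependence on the dimension.

**Theorem 2.** *For every sample, $k^*(X)\le30\rho$.*

**Corollary 1.** *For every sample, $\rho\le k^*(X)\le\rho+500\,\rho^{3/4}L$. In particular, $k^*(X)/\rho\to1$ whenever $m/(dL^4)\to\infty$.*

Table 1 compares these bounds with earlier ones.

| Paper | Data | Network | Sufficient width |
|---|---|---|---|
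| Fiat et al. [1] | $\lambda(X)>0$ | GaLU, random gates | $O(\lVert X\rVert^2\lambda(X)^{-1}\log m)$ |
| Bubeck et al. [3] | general position | ReLU with biases | $4\lceil m/d\rceil$ |
| Bubeck et al. [3] | distinct points | ReLU with biases | $m$ |
| This work | no parallel pair | GaLU, chosen gates | $\rho+O(\rho^{3/4}L)$ |
| This work | no parallel pair | ReLU | $2\rho+O(\rho^{3/4}L)$ |

*Table 1: Widths that suffice to fit all real labels. In the last two rows, $\rho$ neurons are necessary on every sample.*

The proof of Theorem 1 combines two ways of gaining rank.

1. **Walking.** Start a gate at the activation pattern of a reference gate. Move it until one example changes sign, freeze that example, and repeat. The difference between the two neurons isolates a basis of the sample.
2. **Pinning.** Place the boundary of a gate through an independent set whose span contains no other example. The gate values on this set can then be chosen freely, after the rest of the network is fixed.

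Neither is enough alone. A walk may spend all its steps outside the crowded subspace. To steer it, we let it pass through the examples outside that subspace, which leaves them entangled by linear relations. Pinning is unaffected by such relations, but our analysis of it needs examples that are spread over many dimensions. The key point is that the two weaknesses are complementary. The relations created by one gate have rank at most $R(S)$ on any set $S$, so they are negligible on the crowded sets where pinning fails.

### 3.2 The Under-Parametrized Case

If the labels are standard Gaussian and independent of the gates, the expected optimal mean squared error is $1-\operatorname{rank}(\bar X)/m$ [1, Theorem 2]. Our results determine the best possible rank, up to a small relative error, at every large width.

**Corollary 2.** *Let $M_k=\min_{S\subseteq[m]}(m-|S|+kR(S))$. Then*
$$(1-501\,Lk^{-1/4})\,M_k\;\le\;\max_{u_1,\dots,u_k}\operatorname{rank}\bar X\;\le\;M_k .$$

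For data in general position, $M_k=\min(m,kd)$, which gives the line $1-kd/m$ observed in [1]. For other data, this line is replaced by the convex piecewise linear curve $1-M_k/m$.

## 4 Relation to ReLU

Let $k_R(X)$ be the least $k$ such that every label vector is fitted by some network $\sum_{j\le k}\alpha_j[u_j^\top x]_+$. Here all the parameters may depend on the labels.

**Theorem 3.** *For every sample,*
$$\rho\le k^*(X)\le k_R(X)\le2\min\{30\rho,\ \rho+500\,\rho^{3/4}L\}.$$
*For every value of $\rho$, there is a sample with $k_R(X)\ge2\rho-2$.*

So tying the gate to the linear part never reduces the memorization width. Asymptotically it at most doubles the width, and on some samples it does double it.

## 5 Discussion

We showed that the width needed to memorize a sample is asymptotically equal to the density of its most crowded subspace. Once the gates may depend on the inputs, angles and distances between non-parallel examples play no role in the leading term.

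We have not determined $k^*(X)$ exactly, and we do not know whether $k^*(X)\le\rho+O(1)$ always holds. We made no attempt to optimize the constants. It would also be interesting to know how much extra width is needed to make $\bar X$ well conditioned.

## A Proof of Theorem 1

We identify an example with its index, and write $\operatorname{span}S$ and $S^\perp$ accordingly. A gate is *regular* on a set of examples if it is orthogonal to none of them.

### A.1 Subproblems

Let $\mathbb F$ be the countable field generated by the entries of $X$. A vector $a\in\mathbb R^d$ is *generic* if $a^\top v\neq0$ for all nonzero $v\in\mathbb F^d$. In an affine subspace that contains a generic point, almost every point is generic.

A *problem* is a triple $\Pi=(E,Z,W)$. Here $E\subseteq[m]$, $Z$ is a subspace of $\mathbb R^E$, and $W$ is the orthogonal complement of some set of examples. One should think of $Z$ as the row dependencies that remain to be destroyed, and of $W$ as the directions still available.

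A vector $z\in Z$ *survives* a gate $u$ if
$$\sum_{e\in E}z_e\,\mathbf 1[u^\top x_e\ge0]\,w^\top x_e=0\quad\text{for all }w\in W.$$
The *cost* of $\Pi$ is the least $k$ with the following property: for all generic $a_1,\dots,a_k$ there are gates $u_j\in a_j+W$, regular on $E$, such that only $z=0$ survives all of them. Every larger $k$ has this property too, and shrinking $Z$ cannot increase the cost. Notice that $k^*(X)\le\operatorname{cost}([m],\mathbb R^m,\mathbb R^d)$.

For $S\subseteq E$, let $Z_S$ be the space of vectors in $Z$ supported in $S$, and let $n(S)=\dim Z_S$. Let $r(S)$ be the rank of the examples in $S$ as functionals on $W$, and write $r(A\mid S)=r(A\cup S)-r(S)$. The function $n$ is supermodular and $r$ is submodular. Each grows by $0$ or $1$ when an element is added. We use three terms:

- The *rank* of $\Pi$ is $r(E)$.
- $\Pi$ has *density at most $\kappa$* if $n(S)\le\kappa\,r(S)$ for all $S$.
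- $\Pi$ is *$t$-tame* if $n(S)\ge|S|-tR(S)$ for all $S$.

Tameness refers to the original rank $R$, not to $r$. The original problem is $0$-tame and has density at most $\rho$.

For $S\subseteq T\subseteq E$, the *minor* $\Pi[S,T]$ has ground set $T\setminus S$ and directions $W\cap S^\perp$. Its space is the projection of $Z_T$ to the coordinates $T\setminus S$. Its two set functions are $n(A\cup S)-n(S)$ and $r(A\mid S)$. By supermodularity, a minor of a $t$-tame problem is $t$-tame. A minor of a minor is a minor.

**Lemma 2.** *For any chain $\emptyset=T_0\subseteq\dots\subseteq T_p=E$, we have $\operatorname{cost}(\Pi)\le\max_i\operatorname{cost}(\Pi[T_{i-1},T_i])$.*

**Proof.** It suffices to treat a chain $\emptyset\subseteq S\subseteq E$. Choose gates $u_j\in a_j+W$ that solve $\Pi[\emptyset,S]$. Perturb them within $a_j+W$ to be generic, keeping their signs on $S$. Then choose $u_j'\in u_j+(W\cap S^\perp)$ that solve $\Pi[S,E]$. The signs on $S$ are unchanged.

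Suppose that $z$ survives all the $u_j'$. Testing with $w\in W\cap S^\perp$ shows that $z$ vanishes outside $S$. So $z\in Z_S$, and therefore $z=0$. ∎

Fix an integer *level* $\ell\ge0$, and let $f(A)=n(A)-\ell\,r(A)$. The *excess* of $S\subseteq E$ is $\operatorname{ex}(S)=\max_{A\subseteq S}f(A)\ge0$. Since $f$ is supermodular, the maximizers are closed under intersection. We call the smallest one the *core* of $S$.

**Lemma 3.** *Let $C$ be the core of $S$.*

*(a) We have $\operatorname{ex}(C)=\operatorname{ex}(S)$, and $\Pi[C,S]$ has density at most $\ell$.*

*(b) If $e\in C$, then $\operatorname{ex}(S-e)\le\operatorname{ex}(S)-1$. If also $\ell\ge1$, then $r(C-e)=r(C)$.*

*(c) There is $H\subseteq S\setminus C$ such that every $z\in Z_S$ vanishing on $H$ lies in $Z_C$, and $|A|\le\ell\,r(A\mid C)$ for all $A\subseteq H$.*

**Proof.** Part (a) restates that $C$ is a maximizer.

For (b), every maximizer contains $e$, and $f$ is integer valued. If $\ell\ge1$ and $r(C-e)<r(C)$, then $f(C-e)\ge f(C)$, which is impossible.

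For (c), let $D=S\setminus C$, and let $n',r'$ be the set functions of $\Pi[C,S]$. The coordinate functionals on the space of this minor form a matroid, in which $D\setminus A$ has rank $n'(D)-n'(A)$. In the $\ell$-fold union of the matroid $r'$, the set $A$ has rank
$$\min_{A'\subseteq A}\big(|A\setminus A'|+\ell\,r'(A')\big)\ge\min_{A'\subseteq A}\big(|A\setminus A'|+n'(A')\big)\ge n'(A).$$
By matroid intersection there is a common independent set $H$ of size $n'(D)$. It has both properties. ∎

### A.2 One Batch of Gates

Set $\Delta=2sL^2$ and $g=s\Delta$. A *batch* consists of $g+1$ gates. Its input is:

- a $t$-tame problem $\Pi=(E,Z,W)$ and a number $r_0\ge r(E)$;
- a level $\ell$;
- a subspace $V\subseteq\mathbb R^d$ such that $Q=\{e\in E:x_e\notin V\}$ satisfies

$$|A|\le\Delta R(A)\quad\text{for all }A\subseteq Q.\tag{1}$$

**Pinning.** Start with empty sets $B_1,\dots,B_g$, and let $B$ denote their union. As long as possible, add to some $B_j$ an example $e$ from the core of $E\setminus B$, subject to three conditions:

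(i) $x_e\notin V+\operatorname{span}B$;

(ii) $r(B_j+e)=|B_j|+1$;

(iii) $\operatorname{span}(B_j+e)$ contains no other example of $E$.

At the end, let $S_0=E\setminus B$, and let $C_0$ be its core. Notice that $B\subseteq Q$, that $B$ is independent modulo $V$, and that $|B|\le gr_0$. By Lemma 3(b), $\operatorname{ex}(S_0)\le\operatorname{ex}(E)-|B|$.

**Lemma 4.** *There is a subspace $V^+\supseteq V$ with $\dim V^+\le\dim V+2gr_0$ such that*
$$|B|\ge(g-2\Delta)\,q',\qquad\text{where } q'=r(\{e\in C_0:x_e\notin V^+\}).$$

**Proof.** Call $e\in C_0$ *blocked* if it satisfies (i) and violates (iii) for at least $2\Delta$ indices $j$. Let $N$ be a maximal set of blocked examples that is independent mod $V+\operatorname{span}B$. Put $V^+=V+\operatorname{span}(B\cup N)$.

Each violating pair $(e,j)$ with $e\in N$ gives another example in $\operatorname{span}(B_j+e)$. Expand this example in the independent set $B\cup N$. The expansion involves $e$, because $\operatorname{span}B_j$ contains no example of $E$ outside $B_j$. It involves a member of $B_j$, because no two examples are parallel. Hence different pairs give different examples. They all lie in $Q$, since $B\cup N$ is independent modulo $V$. By (1), $2\Delta|N|\le\Delta(|B|+|N|)$. So $|N|\le|B|$, which gives the bound on $\dim V^+$.

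An example in $C_0$ outside $V^+$ satisfies (i) and is not blocked. Since the process has stopped, it violates (ii) for at least $g-2\Delta$ indices. Take $q'$ such examples that are independent on $W$. For each $j$, at most $|B_j|$ of them violate (ii). Summing over $j$ completes the proof. ∎

**Walking.** Let $a_0,\dots,a_g$ be generic. Put $W_0=W\cap Q^\perp$, and let $E^\circ$ be the set of examples in $E$ that are not orthogonal to $W_0$. All of them lie in $V$. Pick $h\in W_0$ that is regular on $E^\circ$. The *reference gate* $u_0$ is a generic point of $a_0+W$ with the same signs as $h$ on $E^\circ$. Such points exist far in the direction $h$.

For $j\ge1$, let $\mathcal A_j=(a_j+W)\cap B_j^\perp$, which is nonempty by (ii). Call $u\in\mathcal A_j$ *general* if $u^\top v\ne0$ for all $v\in\mathbb F^d\setminus\operatorname{span}B_j$.

Almost every point of $\mathcal A_j$ is general. Indeed, suppose that $v\in\mathbb F^d$ vanishes on all of $\mathcal A_j$. Then $v$ is orthogonal to $W\cap B_j^\perp$, so $v=b+v'$ with $b\in\operatorname{span}B_j$ and $v'\in W^\perp\cap\mathbb F^d$. Its value on $\mathcal A_j$ is $a_j^\top v'$, which forces $v'=0$.

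The space $\mathcal A_j$ is invariant under translation by $W_0$. So we may start $u_j$ at a general point with the same signs as $h$ on $E^\circ$. For $j=1,\dots,g$ in turn, initialize an active set $S=S_{j-1}$ and a frozen set $F=Q$, and repeat the following steps.

1. Let $C$ be the core of $S$. If $r(C)\le r_0/2$, stop this gate, and call the batch *interrupted*.
2. Take $H$ from Lemma 3(c), and let $J=S\setminus(C\cup H)$. Add $J$ to $F$, and replace $S$ by $C$.
3. If $W\cap F^\perp$ is orthogonal to all of $S$, stop this gate. Otherwise, move $u_j$ parallel to $W\cap F^\perp$, to a general point at which exactly one $e\in S$ has changed sign. Remove $e$ from $S$ and add it to $F$.

To see that the move in step 3 exists, choose $v\in\mathbb F^d\cap W\cap F^\perp$ that is not orthogonal to all of $S$. The examples that change sign on the line $u_j+\mathbb Rv$ lie in $E^\circ$, hence in $V$. If two of them changed sign at the same point, then $u_j$ would be orthogonal to
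$$(v^\top x_{e'})x_e-(v^\top x_e)x_{e'},$$
which is a nonzero vector in $V\cap\mathbb F^d$. This is impossible, because $V\cap\operatorname{span}B_j=0$. So we may go slightly past the nearest sign change in $S$. All but countably many points of the line are general.

Let $S_j$ be the final value of $S$. Let $I_j$ be the set of examples removed in step 3, and $J_j$ the union of the sets $J$ from step 2. By Lemma 3,
$$\operatorname{ex}(S_g)\le\operatorname{ex}(E)-|B|-\sum_j|I_j|.\tag{2}$$
If the batch is not interrupted, then every gate stops with $r(S_j)\le r(F)$, and so
$$|I_j|\ge r(S_g)-r(Q)-|J_j\setminus Q|.\tag{3}$$

Write $\sigma_{je}=\mathbf 1[u_j^\top x_e\ge0]-\mathbf 1[u_0^\top x_e\ge0]$. A vector that survives both $u_0$ and $u_j$ satisfies
$$\sum_{e\in E^\circ}z_e\,\sigma_{je}\,w^\top x_e=0\quad\text{for all }w\in W_0.\tag{4}$$
Let $Z^j\subseteq Z$ be the space of solutions of (4). Let $\Pi_j$ be the minor $(E,Z^j,W)[S_j,S_{j-1}]$.

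**Lemma 5.** *The problem $\Pi_j$ is $(t+1)$-tame and has density at most $\ell$. If $\ell\ge1$, its rank is at most $r_0/2$.*

**Proof.** On vectors supported in $A$, equation (4) imposes at most $R(A)$ independent conditions. This gives tameness.

If $\ell\ge1$, then by step 1 and Lemma 3(b), either $S_j=S_{j-1}$ or $r(S_j)>r_0/2$. This gives the bound on the rank.

For the density, let $(C_i,H_i)$, $i\ge1$, be the successive pairs used by gate $j$ in step 2, and let $H^*=\bigcup_iH_i$. An example keeps its sign as long as it stays in $S$, and its sign never changes after it joins $F$. So within $S_{j-1}\cap E^\circ$, the coefficient $\sigma_{je}$ is nonzero on $I_j$ and zero outside $I_j\cup H^*$. Also, the members of $I_j$ are independent on $W_0$, since each changed sign along a direction in $W_0$ orthogonal to the earlier ones.

Let $z\in Z^j$ be supported in $S_{j-1}$ and vanish on $H^*$. By (4), it vanishes on $I_j$. Following the walk and applying Lemma 3(c) at each step 2, we see that $z$ is always supported in $S$, and hence in $S_j$.

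Thus the space of $\Pi_j$ projects injectively to $\mathbb R^{H^*}$. Its vectors supported in a set $A$ therefore span a space of dimension at most
$$|A\cap H^*|\le\ell\sum_i r(A\cap H_i\mid C_i)\le\ell\,r(A\mid S_j).$$
The last step uses submodularity, since $C_i$ contains $S_j$ and all the later sets $H_{i'}$. ∎

**Lemma 6.** *Suppose that for every outcome of the batch, the problems $\Pi_1,\dots,\Pi_g$ and $\Pi[\emptyset,S_g]$ have cost at most $K$. Then $\operatorname{cost}(\Pi)\le g+1+K$.*

**Proof.** Run the batch on the first $g+1$ generic vectors. Let $Z'$ consist of the vectors in $\bigcap_jZ^j$ that vanish on $B$. Apply Lemma 2 to $(E,Z',W)$ and the chain $\emptyset\subseteq S_g\subseteq\dots\subseteq S_0\subseteq E$. The last minor has the zero space, and the others have spaces contained in those of the listed problems. So there are $K$ further gates such that no nonzero vector in $Z'$ survives them all.

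Let $Y$ be the space of vectors in $\bigcap_jZ^j$ that survive these $K$ gates. Then $Y$ projects injectively to $\mathbb R^B$. Choose $B'\subseteq B$ such that it projects bijectively to $\mathbb R^{B'}$.

For $e\in B_j$, use (ii) to choose $w_e\in W$ with $w_e^\top x_e=1$ and $w_e\perp B_j-e$. By (iii), $u_j$ is regular on $E\setminus B_j$. By adding small multiples of $\pm w_e$ to $u_j$, we can give it arbitrary gate values $\xi_e\in\{0,1\}$ on $B_j$. This makes $u_j$ regular and changes no other sign. It does not affect (4), because $B\cap E^\circ=\emptyset$.

Testing gate $j$ with $w_e$ gives an equation $\xi_ez_e+\gamma_e(z)=0$, where the linear functional $\gamma_e$ does not depend on $\xi$. Consider these equations on $Y$, for $e\in B'$. Their determinant is multilinear in $\xi$, and the coefficient of $\prod_{e\in B'}\xi_e$ is nonzero. So the determinant is nonzero at some point of $\{0,1\}^B$. For this choice, only $z=0$ survives all the gates. ∎

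### A.3 Counting the Batches

Let
$$\beta=1+\frac{16}{s},\qquad \Gamma=\frac{4\rho}{sL}+17sLg .$$
We prove the following claim by induction on $i\in\{0,\dots,L\}$.

**Claim.** *If $\Pi^0$ is $(L-i)$-tame, has rank $r_0<2^i$, and has density at most an integer $\kappa_0\in[0,\rho]$, then $\operatorname{cost}(\Pi^0)\le\beta\kappa_0+i\Gamma$.*

Taking $i=L$ gives the theorem, since $\beta\rho+L\Gamma=(1+20/s)\rho+34s^3L^4$. If $r_0=0$ or $\kappa_0=0$, the cost is zero. So assume that both are positive, and put $t=L-i$.

**The initial subspace.** Let $P$ maximize $|P|-\Delta R(P)$ among subsets of the ground set, and let $V=\operatorname{span}P$. Maximality gives (1), and (1) persists when the ground set shrinks or $V$ grows. By tameness,
$$\Delta R(P)\le|P|\le n(P)+tR(P)\le\rho r_0+LR(P).$$
Hence $\dim V\le\rho r_0/(sL^2)$.

**The run.** We maintain a minor $\Pi$ of $\Pi^0$ and an integer bound $\kappa$ on its density, starting from $\Pi^0$ and $\kappa_0$. While $\kappa>0$ and the rank of $\Pi$ exceeds $r_0/2$, we run a batch at level $\ell=\max(0,\kappa-g)$. We then set
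$$\kappa'=\begin{cases}\ell&\text{if the batch is interrupted,}\\ \min\{\kappa,\ \ell+\lceil2\operatorname{ex}(S_g)/r_0\rceil\}&\text{otherwise.}\end{cases}$$

Let $C'$ be the core of $S_g$ at level $\kappa'$. We claim that $r(C')\le r_0/2$. For an interrupted batch, this is the stopping condition. If $\kappa'=\kappa$ or $\operatorname{ex}(S_g)=0$, then $C'$ is empty. In the remaining case it follows from
$$0\le n(C')-\kappa'r(C')\le\operatorname{ex}(S_g)-(\kappa'-\ell)\,r(C').$$

We set aside $\Pi_1,\dots,\Pi_g$ and $\Pi[\emptyset,C']$, and continue with $\Pi[C',S_g]$ and $\kappa'$. Let $q=r(Q)$ denote the value at the start of the batch. If the batch was not interrupted and $q-q'>r_0/s$, we also replace $V$ by $V^+$. When the run ends, we set aside the current problem together with those of the last batch.

Every problem set aside is $(t+1)$-tame, and its density is at most the value of $\kappa$ at the start of its batch. It has rank at most $r_0/2$ or density zero. By induction, its cost is at most $\beta\kappa+(i-1)\Gamma$.

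**Progress in one batch.** Consider an uninterrupted batch. Since $\operatorname{ex}(E)\le(\kappa-\ell)\,r(E)$, equations (2) and (3) and Lemma 4 give
$$\operatorname{ex}(S_g)\le(\kappa-\ell-g)\,r(E)+2\Delta r_0+\Omega,$$
where
$$\Omega=g\big(r(E)-r(S_g)\big)+g(q-q')+\sum_j|J_j\setminus Q| .$$
We have $\kappa-\ell-g\le0$ and $r(E)>r_0/2$. Therefore
$$\kappa'\le\kappa-g+1+4\Delta+2\Omega/r_0.\tag{5}$$
An interrupted batch either satisfies (5) with $\Omega=0$, or has $\kappa'=0$ and ends the run.

**The total loss.** We sum the three terms of $\Omega$ over the uninterrupted batches among the first $N$.

The first term telescopes, and contributes at most $gr_0$.

For the second term, notice that $q$ never increases. After an uninterrupted batch the ground set lies in $C_0$. So when $V$ is enlarged, the next value of $q$ is at most $q'$. Hence the second term contributes at most $gr_0+Ngr_0/s$. It also follows that $V$ is enlarged at most $s$ times, so throughout the run
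$$\dim V\le\frac{\rho r_0}{sL^2}+2sgr_0 .$$

For the third term, let $J^*$ be the union of all the sets $J$ produced in step 2. These sets are disjoint. We claim that no nonzero vector $z$ in the space of $\Pi^0$ is supported in $J^*$. Otherwise, consider the earliest $J$ on which $z$ is nonzero, with its sets $S$, $C$ and $H$. All the later sets $J$ lie in $C$, so $z$ is supported in $J\cup C$. Thus $z$ belongs to the space $Z_S$ of the current minor and vanishes on $H$. By Lemma 3(c) it vanishes on $J$, a contradiction.

By the tameness of $\Pi^0$, every $A\subseteq J^*$ now satisfies $|A|\le tR(A)$. The examples counted by the third term all lie in the final subspace $V$. So this term contributes at most $L\dim V$.

Let $\kappa_N$ be the value of $\kappa$ at the start of batch $N+1$. Summing (5) and using $g/s=\Delta$, we get
$$\kappa_N\le\kappa_0-N(g-1-6\Delta)+\Lambda,\qquad\Lambda=\frac{2\rho}{sL}+8sLg .$$
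In particular, the length of the run is uniformly bounded. Since $s\ge16$, we have $\beta\le2$ and $g+1\le\beta(g-1-6\Delta)$. Therefore
$$(N+1)(g+1)+\beta\kappa_N\le\beta\kappa_0+2\Lambda+g+1\le\beta\kappa_0+\Gamma .$$
Finally, apply Lemmas 2 and 6 to each batch. They bound $\operatorname{cost}(\Pi^0)$ by the maximum, over all runs and all $N$, of $(N+1)(g+1)+\beta\kappa_N+(i-1)\Gamma$. This proves the claim. ∎

## B Proof of Theorem 2

A *range* for a set $E$ of examples is an affine subspace $\mathcal A\subseteq\mathbb R^d$ on which no example of $E$ vanishes identically. We denote its direction space by $\vec{\mathcal A}$. The ranges $\mathcal A_1,\dots,\mathcal A_k$ *fit* $E$ if there are gates $u_j\in\mathcal A_j$, regular on $E$, for which weights $w_j\in\vec{\mathcal A}_j$ realize all labels on $E$.

Each example that is nonconstant on $\mathcal A$ defines a hyperplane of $\mathcal A$. Two examples are *tied* if they define the same hyperplane. Let $\tau(S)$ be the number of nonconstant examples in $S$, minus the number of distinct hyperplanes that they define. Notice that $\tau$ is superadditive on disjoint sets.

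**Lemma 7.** *Let $\mathcal A_1,\dots,\mathcal A_k$ be ranges for $E$.*

*(a) Suppose that they fit $S\subseteq E$. Then there are ranges $\mathcal A_j'\subseteq\mathcal A_j$ for $E\setminus S$, with directions $\vec{\mathcal A}_j\cap S^\perp$ and no new ties, such that if the $\mathcal A_j'$ fit $E\setminus S$, then the $\mathcal A_j$ fit $E$.*

*(b) Suppose that $e$ is nonconstant and untied on $\mathcal A_1$. Then $\mathcal A_1'=\mathcal A_1\cap x_e^\perp$ is a range for $E-e$. If $\mathcal A_1',\mathcal A_2,\dots,\mathcal A_k$ fit $E-e$, then the $\mathcal A_j$ fit $E$.*

**Proof.** (a) The gates that fit $S$ form a nonempty open set. Given such gates, put $\mathcal A_j'=u_j+(\vec{\mathcal A}_j\cap S^\perp)$. If $e,e'$ are tied on $\mathcal A_j'$, then $x_e-cx_{e'}$ is orthogonal to $\vec{\mathcal A}_j\cap S^\perp$ for a unique $c$, and it is also orthogonal to $u_j$. Unless the pair was already tied on $\mathcal A_j$, this confines $u_j$ to a null set. Choose each $u_j$ outside these sets and regular on $E$. Directions in $S^\perp$ change neither the gate values nor the outputs on $S$, so the resulting system is block triangular.

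(b) An example vanishing on $\mathcal A_1'$ would be tied to $e$, so $\mathcal A_1'$ is a range. Take gates that fit $E-e$, and perturb $u_2,\dots,u_k$ to be regular on $e$ too. Choose $v\in\vec{\mathcal A}_1$ with $v^\top x_e=1$. There are weights, with $w_1\in v+\vec{\mathcal A}_1'$, whose output vanishes on $E-e$. For small $\eta$, the two gates $u_1\pm\eta v$ give outputs at $e$ that differ by $1$. For one of them the output at $e$ is nonzero, which suffices. ∎

Suppose that we have $K$ *fresh* ranges, with no ties and a common direction space $W$. Suppose that we also have one *working* range $\mathcal A$, with $\vec{\mathcal A}\subseteq W$ and a weight $\mu\in\{0,1/d,\dots,1\}$. When $\mu=0$, the working range is omitted.

Let $r(S)$ be the rank of $S$ on $W$, and let $r(S)-\nu(S)$ be its rank on $\vec{\mathcal A}$. The function $\nu$ is nondecreasing, being the dimension of the kernel of restriction to $\vec{\mathcal A}$ on the span of these functionals. With $\tau$ referring to the working range, define
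$$p=\max(1,\lfloor K/30\rfloor),\qquad\chi=r-6\nu-3\tau/p,\qquad\psi(S)=K\,r(S)+\mu\,\chi(S)-30|S| .$$

**Claim.** *If $\psi(S)>-30$ for all $S\subseteq E$, then these ranges fit $E$.*

The theorem is the case of $K=30\rho$ copies of $\mathbb R^d$, with $\mu=0$. To prove the claim we need a Sylvester–Gallai type estimate, in the spirit of [10]. A sharp count of this kind for evenly distributed arrangements appears in [11].

**Lemma 8.** *Assume that $|S|\le(p+1)r(S)$ for all $S\subseteq E$, and that $|E|>6p\nu(E)+3\tau(E)$. Then there is a nonconstant untied example $e$ such that passing to $\mathcal A\cap x_e^\perp$ increases $\tau$ by at most $8p$ on every subset of $E-e$.*

**Proof.** Write $\nu=\nu(E)$ and $\tau=\tau(E)$. Let $\phi_e$ be the affine function that $x_e$ induces on $\mathcal A$. Let $O$ be the set of constant examples, and let $D$ contain one example for each hyperplane.

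Choose $G\subseteq D$ maximizing $|G|-(2p+1)\gamma$, where $\gamma$ is the rank of $(\phi_e)_{e\in G}$. Then
$$(2p+1)\gamma\le|G|+|O|\le(p+1)(\gamma+\nu).$$
So $\gamma\le2\nu$ and $|G|+|O|\le6p\nu$. Hence $D'=D\setminus G$ has more than $2\tau$ elements. At most $\tau$ of them are tied, so more than half are untied.

By maximality and matroid union, $D'$ splits into $2p+1$ sets that are independent modulo the span of $(\phi_e)_{e\in G}$. Apply Lemma 1 in this quotient, with any $\theta>2p+1$, to get unit vectors $y_e$ for $e\in D'$.

Consider a two-dimensional space of affine functions that contains $b\ge2$ members of $D$, of which $b'\ge1$ lie in $D'$. If $b'=b$, their vectors $y_e$ span at most two dimensions. Otherwise $b'=b-1$, and these vectors are parallel. In both cases, summing over ordered pairs in this space gives
$$\sum_{e\ne e'}\langle y_e,y_{e'}\rangle^2\ge b'(b-2)/2 .$$

Let $c_e$ be the sum of $b-2$ over all such spaces containing $\phi_e$. Restricting to $x_e^\perp$ can merge hyperplanes only within these spaces, so it increases $\tau$ by at most $c_e$. Each pair lies in only one such space, so
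$$\sum_{e\in D'}c_e\le2\sum_{e\ne e'\in D'}\langle y_e,y_{e'}\rangle^2\le2(\theta-1)|D'| .$$
Letting $\theta\to2p+1$, the average of $c_e$ is at most $4p$. So some untied $e$ has $c_e\le8p$. ∎

**Proof of the claim.** We use lexicographic induction on $(|E|,K,\mu)$. The empty set is trivially fitted.

*Case 1: some nonempty $S\subsetneq E$ has $\psi(S)\le0$.* The ranges fit $S$ by induction. Apply Lemma 7(a). The new ranges have $\psi'(T)\ge\psi(T\cup S)-\psi(S)>-30$, so by induction they fit $E\setminus S$.

In the remaining cases, $\psi$ is positive on all nonempty proper subsets.

*Case 2: $\mu=0$.* Considering a singleton shows that $K\ge1$. Make one fresh range the working range, with $\mu=1$. This does not change $\psi$.

*Case 3: $\mu>0$, and either $\psi(E)>0$ or $\chi(E)\le0$.* Decrease $\mu$ by $1/d$. Since $\chi\le d$, each value of $\psi$ drops by at most $1$. If $\chi(E)\le0$, then $\psi(E)$ does not drop. So the hypothesis is preserved.

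*Case 4: $\mu>0$ and $\psi(E)\le0<\chi(E)$.* For every $S$ we have
$$30|S|-30<(K+1)r(S)\le30(p+1)r(S),$$
so $|S|\le(p+1)r(S)$. Also $K\,r(E)\le30|E|$ and $r(E)\le|E|$, which give
$$|E|\ge p\,r(E)>6p\nu(E)+3\tau(E).$$
Take $e$ from Lemma 8, and restrict the working range to $x_e^\perp$. On each subset of $E-e$, $\nu$ grows by at most $1$ and $\tau$ by at most $8p$. So $\psi$ drops by at most $30$, and stays above $-30$. Induction and Lemma 7(b) complete the proof. ∎

## C Remaining Proofs

**Proof of Lemma 1.** On the matrices $0\prec M\preceq I$, consider
$$\Phi(M)=\sum_i\log(\phi_i^\top M\phi_i)-\theta\log\det M .$$
Complete each of the $q$ independent sets to a basis using unit vectors. Hadamard's inequality then gives $\Phi(M)\ge\text{const}-(\theta-q)\log\det M$, so $\Phi$ has a minimizer $M$. Put $T=M^{1/2}$. For a unit vector $v$, differentiating along $T(I-\eta vv^\top)T$ at $\eta=0^+$ gives $\theta-\sum_i\langle y_i,v\rangle^2\ge0$. ∎

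**Proof of Corollary 1.** If $\rho^{1/4}\ge16L$, apply Theorem 1 with $s=\lfloor\rho^{1/4}/L\rfloor$. This gives $k^*(X)\le\rho+56\rho^{3/4}L$. Otherwise, Theorem 2 gives $k^*(X)-\rho\le29\rho\le464\rho^{3/4}L$. The last statement follows from $\rho\ge m/d$. ∎

**Proof of Corollary 2.** The rows in $S$ have rank at most $kR(S)$, which gives the upper bound.

For the lower bound, let $k'=\lfloor k-500k^{3/4}L\rfloor$, so that $k'/k\ge1-501Lk^{-1/4}$. We may assume that $k'\ge1$. By matroid union, some $M_{k'}$ examples split into $k'$ independent sets. By Corollary 1, some $k$ gates make their rows independent. Finally, $M_{k'}\ge(k'/k)M_k$ directly from the definition. ∎

**Proof of Theorem 3.** The output vector of a ReLU network lies in the column space of the matrix $\bar X$ with the same gates. For a given $k$ there are finitely many such spaces. If they cover $\mathbb R^m$, then one of them equals $\mathbb R^m$. So $k^*(X)\le k_R(X)$.

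The gates constructed in Appendices A and B are regular. For a regular gate $u$, any $w$, and all small $\eta>0$, the identity
$$\mathbf 1[u^\top x_i\ge0]\,w^\top x_i=\frac{[(u+\eta w)^\top x_i]_+-[u^\top x_i]_+}{\eta}$$
holds on the whole sample. This is the derivative neuron of [3]. It replaces each GaLU by two ReLUs, which gives the upper bound.

For the last statement, take $m=2\rho$, $x_i=(i,1)$ and $y_i=(-1)^i$. On the line through these points, a ReLU network with $k$ neurons is continuous and piecewise linear, with at most $k$ breakpoints. To fit the labels, its slope must change sign at least $m-2$ times. Hence $k\ge2\rho-2$. ∎
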